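# Steering Sequential Recovery in Tensor PCA with Loss Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online SGD on multi-spiked tensor PCA learns the spikes one after another, and the column losses show when each stage ends. We ask whether this signal arrives early enough to change the outcome when the only control is the scalar step size. We assume Gaussian noise, order $p\ge3$, fixed rank, distinct spike strengths, distinct column weights, Haar initialization, and a sample budget $N^{p-2}\ll Q\le N^{p-2+o(1)}$. Steps are capped at $N^{-1/2-a}$, where $0<a<(p-2)/2$.

The answer changes sharply at $a_*=p(p-2)/(2(p+2))$. For $a<a_*$, a controller that reads only the column losses can make SGD learn any chosen spikes, in any order and in any columns, and no others. For $a>a_*$, no such controller with steps at least $N^{-(p-1)/2-o(1)}$ can make a given weaker spike come first with probability above $1/2+o(1)$.

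We also determine what can be enforced without feedback. A preset schedule can select any assignment of spikes to columns, but only in order of decreasing strength. A nonincreasing schedule can enforce just one complete assignment, the one with the worst loss. The proofs reduce SGD to a race of independent scalar clocks, uniformly over preset schedules.

## 1 Introduction

Stagewise training raises two questions: whether the stages can be observed, and whether they can be influenced. A monitor that announces a feature after it has been learned answers the first. To answer the second, its warning must come while the feature can still be stopped. We determine when this is possible in multi-spiked tensor PCA.

**Sequential recovery and its clocks.** In this model, $r$ orthonormal columns $x_j$ are trained to find $r$ hidden spikes $v_i$. For a small constant step size, Ben Arous et al. (2026) show that spike–column pairs are learned in a greedy order set by the initial overlaps. Anonymous (2026) shows that the per-sample column losses report these stages with the correct order and timing. In both works the initialization decides the outcome.

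**Can the loss steer the stages?** *Which outcomes can be forced by changing only the step size, with no access to the spikes, the initialization, or the gradients?* A *history* lists the learned pairs in order. There are $(r!)^2$ complete histories, and they lead to $r!$ minima. Under the assumptions of Section 2, the following can be enforced with probability tending to one.

| Step-size rule | Enforceable complete histories | Enforceable minima |
|---|---|---|
| Nonincreasing | exactly $1$ | only the worst of the $r!$ |
| Preset | exactly $r!$ | all |
| Loss feedback, $a<a_*$ | all $(r!)^2$ | all |

Feedback with $a<a_*$ can also veto spikes. For example, it can make SGD learn the weakest spike and none of the stronger ones.

**Why there is a threshold.** Two overlap levels compete. A growing overlap becomes visible in the loss near $N^{-p/(2(p+2))}$. Large steps push an overlap back toward zero, but under the cap this works only below $N^{-a/(p-2)}$. The two levels coincide at $a=a_*$. The main difficulty in the converse is that a schedule might hold an overlap at a small level and accumulate evidence there. We rule this out.

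### 1.1 Our Contributions

- **A sharp threshold for loss feedback.** Below $a_*$, every complete or partial history is enforceable. Above $a_*$, with the step-size floor stated in the abstract, no history that starts with a weaker spike is enforceable (Theorem 3.1).
- **Exact limits without feedback.** We classify the histories enforceable by preset schedules and the complete histories enforceable by nonincreasing ones (Theorem 3.2).
- **One limit theorem for all preset schedules.** The history is the greedy matching of $r^2$ independent explosion times (Theorem 3.3). Within our cap and budget, this holds for both parities of $p$ and requires no regularity of the schedule.

**Related work.** Ben Arous et al. (2026) ask which fixed points SGD reaches and with what probabilities. Their analysis and that of Anonymous (2026) use constant steps well below the critical size $N^{-(p-1)/2}$. We take the elimination mechanism from the former. From the latter we take the loss statistic and a $2\times2$ linearization of the drift. The $N^{p-2}$ sample scale, and the restoring drift caused by normalization, appear in Ben Arous et al. (2021; 2022). Yarotsky et al. (2026) obtain greedy matching for a tensor gradient flow.

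Li et al. (2019) show that the learning rate affects learning order on a constructed distribution. The effect of decay on optimization speed is studied by d'Ascoli et al. (2022) and Ozgul et al. (2026). Our pulses resemble warm restarts (Loshchilov & Hutter, 2017), and Belan (2018) observed that restarting can bias a race. Our estimates for decaying schedules follow the barrier arguments of simulated annealing (Hajek, 1988).

## 2 Setting

### 2.1 Model and online dynamics

Fix $p\ge3$, $r\ge2$, strengths $\lambda_1>\dots>\lambda_r>0$, and column weights $w_1>\dots>w_r>0$. These are known, and the usual choice is $w=\lambda$. The spikes $V=(v_1,\dots,v_r)\in\mathrm{St}(N,r)$ are unknown. We observe

$$Y^t=\sqrt N\sum_i\lambda_iv_i^{\otimes p}+W^t,$$

where the $W^t$ are independent symmetrizations of tensors with i.i.d. $\mathcal N(0,1)$ entries. Put $\mathcal L(X;Y)=-\sum_jw_j\langle Y,x_j^{\otimes p}\rangle$. From a Haar-distributed $X_0$, run

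$$X_{t+1}=R_{X_t}\Big(-\frac{h_t}{\sqrt N}\nabla_{\rm St}\mathcal L(X_t;Y^{t+1})\Big),\qquad R_X(A)=(X+A)(I+A^\top A)^{-1/2},\tag{1}$$

for $0\le t<Q$. The gradient $\nabla_{\rm St}$ uses the projection $\Pi_XA=A-X\,\mathrm{Sym}(X^\top A)$.

Write $k=p-2$ and $h_c=N^{-k/2}$. Throughout, $a\in(0,k/2)$ is fixed and

$$0\le h_t\le\bar h:=N^{-a},\qquad Q=TN^{p-2},\qquad T\to\infty,\quad T=N^{o(1)}.\tag{2}$$

Set $m_{ij}=\langle v_i,x_j\rangle$, $z_{ij}=\sqrt Nm_{ij}$, $a'=\min\{a,1/10\}$, $q=N^{-a'/(2p)}$, and $L=q\sqrt N$.

### 2.2 Histories and schedules

A *history* is a list $H=((i_1,j_1),\dots,(i_n,j_n))$ with distinct rows and distinct columns. It is *complete* if $n=r$. A run *realizes* $H$ if three conditions hold:

- the listed $|m_{ij}|$ reach $1/2$ in the listed order;
- they are all at least $1-q$ at time $Q$;
- every other $|m_{ij}|$ stays below $q$ at all times.

A complete history defines an assignment $\pi(i_s)=j_s$, whose population loss is $-\sqrt N\sum_i\lambda_iw_{\pi(i)}$. By the rearrangement inequality, the identity is the best assignment and the reversal $\pi(i)=r+1-i$ is the worst.

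A schedule is *preset* if it is deterministic. It is a *feedback* schedule if $h_t$ is a function of the past column losses

$$U_{j,s}=N^{-1/2}\langle Y^s,x_{j,s-1}^{\otimes p}\rangle,\qquad j\le r,\ s\le t.$$

A class of schedules *enforces* $H$ if the supremum over the class of $\mathbb P(\text{the run realizes }H)$ tends to one.

### 2.3 Latent clocks

For a pair $(i,j)$, define

$$\rho_t=(1+pw_j^2h_t^2)^{-1/2},\quad\sigma_t=\sqrt{1-\rho_t^2},\quad\kappa=\sqrt p\,\lambda_ih_c,\quad\beta_t=\sigma_t\kappa.$$

Its *clock* is the chain

$$y_{t+1}=\rho_ty_t+\beta_ty_t^{p-1}+\sigma_t\xi_{t+1},\qquad y_0,\xi_1,\xi_2,\dots\ \text{i.i.d. }\mathcal N(0,1).\tag{3}$$

The clock *rings* at $\zeta_{ij}=\inf\{t:|y_t|\ge L\}$, after which we freeze it at $\pm\infty$. Different pairs use independent variables. The *greedy list* scans the pairs with $\zeta_{ij}\le Q$ in order of ringing and keeps each pair whose row and column are still unused.

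## 3 Main Results

### 3.1 Control algorithms

A *reset* consists of $\lceil\bar h^{-2}\log^2N\rceil$ steps with $h_t=\bar h$.

**Algorithm 1: Steering with loss feedback.** The input is a history $H$. Fix $\gamma\in(\frac1{p+2},\frac12-\frac ak)$; this interval is nonempty exactly when $a<a_*$. Put $Z=N^\gamma$. Let $\bar U_j$ be $N^{p/2}$ times the average of $U_{j,t}$ over a window of $\lceil h_c^{-2}Z^{-k}/\log N\rceil$ steps. Repeat the following trial until $H$ is exhausted, and then hold $h_t=\bar h$.

1. Reset, and then run with $h_t=h_c$.
2. Let $t_1$ be the first window endpoint at which an unassigned column $j$ has $\bar U_j\ge Z^p$. Let $t_2$ be the first at which $\bar U_j\ge(2Z)^p$.
3. Choose the label $i$ for which $t_2-t_1$ is closest to $(1-2^{-k})/(pk\,w_j\lambda_i^{2/p}h_c^2Z^k)$.
4. If $(i,j)$ is the next pair of $H$, accept it and keep $h_t=h_c$ for $\lceil h_c^{-2}R^{-p}\rceil$ more steps, where $R=(T\log^3N)^{3p+6}$. Otherwise end the trial at $t_2$.

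**Algorithm 2: Preset pulses.** The input is a list of distinct columns $j_1,\dots,j_n$ and a large constant $d$. A *pulse for column $j$* is a reset followed by $\lceil\Theta_*/(pw_j^2d^2h_c^2)\rceil$ steps with $h_t=dh_c$. For $i=1,\dots,n$, apply $n_i$ pulses for column $j_i$. Then hold $h_t=\bar h$. The constants $\Theta_*$ and $n_i$ are given in Appendix E.1.

### 3.2 Theoretical guarantees

All three theorems assume the setting of Section 2.

**Theorem 3.1 (Sharp threshold for loss feedback).** *Let $a_*=\frac{p(p-2)}{2(p+2)}$.*

*(i) If $a<a_*$, Algorithm 1 realizes any given history, complete or not, with probability tending to one. It uses only the values $h_c$ and $\bar h$.*

*(ii) If $a>a_*$, consider any feedback schedules with $h_t\ge h_cN^{-o(1)}$ for all $t$. For each $i\ge2$, the probability that the first overlap to reach $1/2$ in absolute value belongs to $v_i$ is at most $1/2+o(1)$.*

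**Theorem 3.2 (Schedules without feedback).**

*(i) Preset schedules enforce $H$ if and only if $i_s=s$ for all $s$. Any other history has probability at most $1/2+o(1)$.*

*(ii) Under nonincreasing preset schedules, the probability of each complete assignment other than the reversal has $\limsup<1$. The only enforceable complete history is $((1,r),(2,r-1),\dots,(r,1))$. A nonincreasing schedule realizes it with probability tending to one if, for every large fixed $d$,*

$$\#\{t:dh_c\le h_t\le2dh_c\}\gg N^{p-2}.\tag{4}$$

For example, cosine decay $h_t=d_Nh_c\cos^2(\pi t/2Q)$ satisfies (4) when $1\ll d_N\ll T^2$. It therefore selects the worst assignment.

**Theorem 3.3 (Independent clocks).** *SGD and the clocks can be coupled so that the run realizes the greedy list with probability $1-o(1)$, uniformly over preset schedules satisfying (2).*

Appendices A and B prove Theorem 3.3. Appendix C collects estimates for one clock. Appendices D and E prove Theorems 3.1 and 3.2.

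## 4 Conclusion

In this model, the column losses give full control of sequential recovery when an overlap becomes visible before it becomes irreversible. Without feedback, a schedule can choose the minimum but cannot enforce a different order of the spikes. We do not treat the boundary $a=a_*$, later stages of feedback runs when $a>a_*$, or removal of the floor in Theorem 3.1(ii). Non-Gaussian noise and larger budgets also remain open.

## A Reduction to Scalar Paths

### A.1 Conventions

Put $\ell=T\log^3N$, so that $R=\ell^{3p+6}=N^{o(1)}$. The notation $\tilde O$ hides a fixed power of $\ell$. Constants $c,C>0$ do not depend on $N$ or on the schedule. A superscript $+$ denotes the next time, and "whp" means with probability $1-o(1)$.

For a sequence $f$, define

$$\|f\|_*=\max_I\frac{|\sum_{t\in I}f_t|}{1+\sum_{t\in I}h_t^2},$$

where $I$ ranges over time intervals. We use three facts.

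**(F1)** If $f_t$ is conditionally centered Gaussian with standard deviation at most $Kh_t$, then whp $\|f\|_*\le K\log^2N$. This follows from the exponential supermartingale with parameter $\pm1/K$ and a union bound over intervals.

**(F2)** The discounted sum $\bar f^+=\rho\bar f+f$, started at zero, satisfies $|\bar f|\le C\|f\|_*$. Indeed, the times whose discount weight is at least $x$ form an interval with $\sum h_t^2\le C(1+\log(1/x))$. Integrate over $x\in(0,1)$.

**(F3)** $\|hh_c\|_*\le T$, because $2hh_c\le h^2+h_c^2$.

Initially every pair is *free*. A free pair with $|z|>R$ is a *leader*. A *collision* occurs if there are two leaders, or if $p$ is odd and a leader is negative. Absent a collision, a free pair with $|m|\ge q$ becomes *locked*. The other pairs in its row and column then become *crosses*, permanently.

For a given pair and its noise $\xi$, a *path with shift* $s\in\{-1,0,1\}$ is a sequence satisfying

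$$z^+=\rho z+\sigma\xi+\beta\big(s/\ell+(1+\delta)z^{p-1}\big)+f,\qquad|\delta|\le Cz^2/N,\quad\|f\|_*\le N^{-c_0}.\tag{5}$$

Here $c_0=a'/(4p)$. The path is *exact* if $\delta=f=0$.

### A.2 The reduction

**Lemma A.1.** *For any predictable schedule satisfying (2), there are independent standard Gaussian innovations $\xi_{ij,t}$ such that whp the following hold up to and including the first collision.*

*(i) Crosses satisfy $|z|\le CR^2$.*

*(ii) A locked pair keeps its sign and has $|m|\ge q/2$. Once $\sum h_t$ since locking reaches $q^{-p}$, it has $|m|\ge1-q$.*

*(iii) While a pair is free, $z_{ij}$ is a path with shift $0$.*

*Proof.* **The update.** Given the past, the vectors $W(\cdot,x_j^{\otimes(p-1)})$ are Gaussian with covariance $(I+(p-1)x_jx_j^\top)/p$. They are independent over $j$ because $p\ge3$. Let $\Xi$ be the standard Gaussian $N\times r$ matrix obtained by whitening them. Column $j$ of $\Xi/\sqrt p$ differs from the original vector by a multiple of $x_j$, which $\Pi_X$ removes.

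Put $M=(m_{ij})$, $\mathsf w=\mathrm{diag}(w)$, $\xi=V^\top\Xi$, and $\Gamma_{ij}=p\lambda_iw_jm_{ij}^{p-1}$. With $G=\Pi_X(V\Gamma+\sqrt{p/N}\,\Xi\mathsf w)$, the update (1) gives

$$z^+=(z+h\sqrt ND+h\Upsilon)(I+h^2G^\top G)^{-1/2},$$

where

$$D=\Gamma-M\,\mathrm{Sym}(M^\top\Gamma),\qquad\Upsilon=\sqrt p\,\big(\xi\mathsf w-M\,\mathrm{Sym}(X^\top\Xi\mathsf w)\big).$$

The projection part of $D_{ij}$ is a linear combination of the monomials

$$m_{ij'}m_{i'j'}m_{i'j}^{p-1},\qquad m_{ij'}m_{i'j'}^{p-1}m_{i'j}.\tag{6}$$

Whp all entries of $\xi$, $X^\top\Xi$, and $\sqrt N(\Xi^\top\Xi/N-I)$ are at most $\log N$ in absolute value at all times. Define

$$S^2=\sum_{\text{crosses}}\omega_{ij}^2z_{ij}^2,\qquad\omega_{ij}=(\lambda_i/w_j)^{1/p}.$$

Stop at the first collision, or when $S>R^2$, or when a locked pair falls below $q/2$. We apply (F1) to the stopped sequences and show that the last two stops do not occur.

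Before the stop, $M$ and $\Gamma$ are within $\tilde O(N^{-1/2})$ of matrices supported on one partial matching, consisting of the locked pairs and the leader. Expanding $G^\top G$ gives $\mathrm{diag}(\nu_j)+\tilde O(N^{-1/2})$, where $0\le\nu_j=pw_j^2+O(\max_i|m_{ij}|^{2p-2})$. Hence

$$z_{ij}^+=\frac{z_{ij}+h\sqrt ND_{ij}+h\Upsilon_{ij}}{\sqrt{1+h^2\nu_j}}+\tilde O\Big(h^2\big(\max_{j'}|m_{ij'}|+N^{-1/2}\big)\Big).\tag{7}$$

**Crosses.** At a given time, relabel the columns so that the partial matching is diagonal. For even $p$, flip spikes so that it is positive. Put $s_i=(\lambda_iw_i)^{1/p}m_{ii}$ on the matching and $s_i=0$ otherwise.

If $(i,j)$ is a cross, so is $(j,i)$, and one of $i,j$ is locked. In the coordinates $(\omega_{ij}z_{ij},\omega_{ji}z_{ji})$, the part of $-\sqrt ND$ that is linear in the off-matching entries has matrix

$$p\begin{pmatrix}s_i^p/2+s_j^p&s_is_j^{p-1}/2\\ s_js_i^{p-1}/2&s_i^p+s_j^p/2\end{pmatrix}.$$

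This is the block of Anonymous (2026, Lemma B.6), written in weights that do not depend on the matching. Since $s_is_j^{p-1}+s_js_i^{p-1}\le s_i^p+s_j^p$, its symmetric part is at least $\frac p4(s_i^p+s_j^p)\ge cq^p$.

Every other monomial of $D_{ij}$ contains a cross and one more off-matching factor. These contribute $\tilde O(S/\sqrt N)$ to $\sqrt ND_{ij}$. Since $q^p\ge N^{-1/20}$,

$$(S^+)^2\le(1-cq^ph)S^2+\tilde O(h^2)+\eta,\tag{8}$$

where $\eta$ is a martingale difference with $\|\eta\|_*\le R^2\ell$.

Because $h\le q^{2p}$, the contraction dominates every $\tilde O(h^2)$ term while $S\ge R$. Each locking adds at most $CR^2$ to $S^2$. Summing (8) since the last time that $S<R$ gives $S^2\le CR^2\ell$, which proves (i). Summing (8) over an arbitrary interval gives

$$\|hS^2\|_*=\tilde O(q^{-p}).\tag{9}$$

**Locked pairs.** For a positive locked overlap, (7) reads

$$m^+-m=hp\lambda_iw_jm^{p-1}(1-m^2)+\tilde O(hN^{-1/2})+O(h^2).$$

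This increment is always $O(h)$, and it is at least $chq^{p-1}$ on $[q/2,1-q/2]$. This proves (ii).

**Free pairs.** Let $\hat m<q$ be the largest free $|m_{ij}|$, and put $\mathcal E=\sum_{\rm free}m_{ij}^2$. For a free pair $(i,j)$, each monomial in (6) has either only free factors or at least two cross factors. Using $\mathcal E^+-\mathcal E\ge2\sum m(m^+-m)$, we get

$$\mathcal E^+-\mathcal E\ge ch\hat m^p-\tilde O(hh_c/N+hS^2/N+h^2q^2)+\eta',$$

with $\|\eta'\|_*=\tilde O(q/\sqrt N)$. The term $hh_c/N$ covers negative entries when $p$ is odd. We have $\mathcal E\le Cq^2$, and there are at most $r$ lockings. Thus (9) and (F3) give

$$\|h\hat m^p\|_*=\tilde O(q^2).\tag{10}$$

The direct drift in (7) satisfies $\rho h\sqrt N\Gamma_{ij}=\beta z_{ij}^{p-1}$. The differences between (7) and the exact recursion are the following.

- Monomials with two crosses contribute $O(hS^2/\sqrt N)$, which (9) controls.
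- For the leader, the free monomials and the replacement of $\nu_j$ by $pw_j^2$ change the direct drift by a relative amount $O(m_{ij}^2)$. This is $\delta$.
- For a nonleader, one of $m_{ij'},m_{i'j}$ in each free monomial is at most $R/\sqrt N$. These monomials contribute $O(Rh\hat m^p)$, which (10) controls. Replacing $\nu_j$ costs $\tilde O(h^2q^2)$.
- The noise correction has standard deviation $O(hq)$, and the remainder in (7) is $\tilde O(h^2q)$.

Therefore $\|f\|_*=\tilde O(q)\le N^{-c_0}$, which proves (iii). □

## B The Race of Independent Clocks

### B.1 Comparison of paths

We work on the event $\|\sigma\xi\|_*\le C\log^2N$. For a path, define its *offset* by $o^+=\rho o+\sigma\xi+f$, started at a value of size at most $\log N$. By (F2), $|o|\le\ell$. Offsets with the same start and noise differ by $O(N^{-c_0})$. The remainder $u=z-o$ obeys

$$u^+=\rho u+\beta F(u),\qquad F(u)=s/\ell+(1+\delta)(u+o)^{p-1}.\tag{11}$$

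This map is increasing on $[-3L,3L]$, because $\beta L^k=o(1)$. For $\ell\ll u\le2L$ we write it as

$$u^+=\rho u(1+\alpha),\qquad\alpha=\rho^{-1}\beta u^k\big(1+O(\ell/u+q^2)\big)=o(1).\tag{12}$$

**Lemma B.1.** *Let $z,\tilde z$ be paths with the same noise, shifts $s<\tilde s$, and a common start of size at most $\log N$. If both stay in $(-L,L)$ before time $t$, then $z_t\le R/2$ and $\tilde z_t\ge-R/2$.*

*Proof.* Start the offsets at $z_0$, so that $u_0=\tilde u_0=0$. For odd $p$, (11) and Cauchy–Schwarz give $u,\tilde u\ge-C\sqrt T/\ell\ge-1$.

**A small gap persists.** Put $\theta=\ell^{-p-1}$ and $\psi(u)=u+\theta|u|$. We claim that $\tilde F(\psi(u))\ge\psi(F(u))$.

- For $|u|\le8\ell$, the difference is at least $1/\ell-C\theta\ell^{p-1}>0$.
- For $u>8\ell$, we have $\psi(u)+\tilde o\ge(1+3\theta/4)(u+o)$. The power $p-1\ge2$ gains a factor $1+3\theta/2$, which beats $1+\theta$ and the $\delta$ terms.
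- For $u<-8\ell$, the order $p$ is even and $|\psi(u)+\tilde o|\le(1-3\theta/4)|u+o|$. The claim follows in the same way.

The function $\psi$ is subadditive and positively homogeneous. Monotonicity of (11) therefore gives $\tilde u\ge\psi(u)$ by induction.

**The gap grows.** While $u\ge\ell^{p+3}$, put $\Delta=1-u/\tilde u\ge\theta/2$. By (12), $\tilde\alpha\ge\alpha(\tilde u/u)(1-o(\theta))$. Hence

$$\Delta^+=\Delta+\frac u{\tilde u}\,\frac{\tilde\alpha-\alpha}{1+\tilde\alpha}\ge\Delta(1+\alpha/2).$$

It follows that $u/\Delta^2$ is nonincreasing. Since $\Delta\le1$ and $u$ enters this range below $2\ell^{p+3}$, we obtain $u\le8\ell^{3p+5}$. Thus $z_t\le R/2$.

The bound on $\tilde z_t$ follows by reflection for even $p$, and from $\tilde u\ge-1$ for odd $p$. □

*Role of Lemma B.1.* A shift too small to change the law of the noise absorbs every error in Lemma A.1, however irregular the schedule is.

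### B.2 Separation of the stages

**Proposition B.2.** *Suppose that at a stopping time no collision has occurred and every free pair has $|z|\le\log N$. Start the clocks of the free pairs from these values and follow a preset schedule. Whp there are disjoint intervals $[\underline\zeta_e,\overline\zeta_e]\ni\zeta_e$, none containing $Q$, such that the following hold for as long as the schedule is followed.*

- *No collision occurs.*
- *A free pair $e$ has $|z_e|\le R/2$ up to time $\underline\zeta_e$.*
- *If it is still free at $\underline\zeta_e$, then it is locked and has $|m_e|\ge1-q$ by time $\overline\zeta_e$.*

*Proof.* For each pair, let $y^{(-1)},y^{(0)},y^{(1)}$ be the exact paths driven by its noise, frozen on reaching $\pm L$. They are ordered. Let $\underline\zeta$ be the first time that one is frozen. Let $\overline\zeta$ be the first time that all are frozen on the same side.

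A shift translates the Gaussian noise by a vector of norm at most $\kappa\sqrt Q/\ell=o(1)$. The three paths therefore have laws within $o(1)$ in total variation. The events $\{y_t^{(s)}=+\infty\}$ are nested in $s$, and so are the events $\{y_t^{(s)}=-\infty\}$. Hence $\mathbb P(\underline\zeta\le t<\overline\zeta)=o(1)$, uniformly in $t$. Lemma B.1 gives $\underline\zeta<\overline\zeta$, so applying this at $t-1$ and $t$ yields

$$\sup_t\mathbb P(\underline\zeta\le t\le\overline\zeta)=o(1).\tag{13}$$

Given the starting state, the intervals of different pairs are independent. If two of them meet, one contains the left endpoint of the other. By (13), they are whp disjoint and avoid $Q$.

By Lemmas A.1 and B.1, a free pair has $|z|\le R/2$ up to $\underline\zeta$. Suppose that its exact paths freeze upward; the other case is symmetric. Lemma B.1 for $(y^{(-1)},z)$ shows that $z$ stays above $-R/2$ and reaches $L$ while $y^{(-1)}\le R/2$. By (11), $y^{(-1)}$ then needs $\sum h\ge ch_c^{-1}R^{-k}\ge q^{-p}$ to reach $L$. Lemma A.1(ii) gives $|m|\ge1-q$ by $\overline\zeta$.

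Thus a pair can be a leader only inside its own interval, and a leader is positive when $p$ is odd. This excludes a first collision. □

*Proof of Theorem 3.3.* For fixed $r$, the matrix $\sqrt NV^\top X_0$ converges in total variation to a standard Gaussian matrix (Diaconis et al., 1992). Apply Proposition B.2 at time zero and read the intervals in order. Lemma A.1 controls the locked pairs and crosses up to time $Q$. □

### B.3 Reset and commitment

**Lemma B.3.** *Let $Z=N^\gamma\ll L$ with $\gamma>0$ fixed, and suppose that no collision has occurred.*

*(i) Suppose that $\gamma<\frac12-\frac ak$, one free pair has $|z|\le CZ$, and the others have $|z|\le2R/3$. Holding $h=\bar h$ causes no locking and no collision. After a reset, the free entries are within $o(1)$ of independent standard Gaussians that are independent of the past. The same holds for a single clock with $|y|\le CZ$.*

*(ii) Suppose that the leader has $|z|\ge cZ$, the other free pairs have $|z|\le R/2$, and subsequent steps satisfy $h=o(h_cZ^k)$. Until $\sum h$ first reaches $h_c^{-1}R^{-p}$, the other free pairs stay below $2R/3$. By that time the leader has $|m|\ge1-q$.*

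*Proof.* Restart all offsets at zero.

In (i), $\beta Z^k\le\sigma^2N^{-c}$. Thus (11) gives $|u^+|\le(1-\sigma^2/4)|u|+\sigma^2N^{-c}\ell$. Each $|z|$ stays below its initial value plus $2\ell$, and $u=o(1)$ after a reset. For odd $p$, a positive $u$ stays positive. The offset equals, up to $o(1)$, a Gaussian sum of fresh noise with variance $1-o(1)$.

In (ii), $\beta Z^k\gg\sigma^2$, so the leader satisfies $|u^+|\ge|u|+c\beta|u|^{p-1}$. It locks before $\sum h$ exceeds $Ch_c^{-1}Z^{-k}$, and Lemma A.1(ii) needs a further $q^{-p}$. Both amounts are $o(h_c^{-1}R^{-p})$. For every other free pair, $|u|$ grows by at most $Ch_cR^{p-1}\sum h=O(1/R)$. □

## C Estimates for One Clock

Write $[y]=|y|$ for even $p$ and $[y]=y$ for odd $p$. Define

$$b_t=\Big(\frac{\sigma_t}{2\kappa}\Big)^{1/k}=\Big(\frac{w_j\rho_th_t}{2\lambda_ih_c}\Big)^{1/k},\qquad\vartheta(s,t)=\sum_{s\le n<t}\sigma_n^2,$$

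$$\Phi_b(y)=\frac{y^2}2-\frac{y^p}{pb^k},\qquad B(b)=\Phi_b(b)=\frac{kb^2}{2p}.$$

The clock has drift $-\frac12\sigma_t^2\Phi_{b_t}'(y)+O(\sigma_t^4y)$. Thus $b_t$ is the location of a barrier, and $B_t=B(b_t)$ is its height.

**Lemma C.1 (Monotonicity).** *For a fixed column weight, and up to an event of probability $o(1)$, the ring time is stochastically decreasing in $\lambda_i$. Also $\mathbb P([y_t]\ge A)\ge\mathbb P(\mathcal N(0,1)\ge A)-o(1)$.*

*Proof.* For odd $p$, use common noise and the monotonicity of (11). For even $p$, $|y^+|$ has the law of $|\rho|y|+\beta|y|^{p-1}+\sigma\xi|$, which increases stochastically in $|y|$ and $\beta$. The second claim is the comparison with $\beta=0$. □

**Lemma C.2 (Runaway).** *Suppose that $[y_s]\ge A$ and $b_t\le A/4$ for $t\ge s$. Except with probability $e^{-A^2/20}$, the clock rings before $\sum_{t\ge s}\beta_t$ exceeds $CA^{-k}$.*

*Proof.* Take $y_s>0$. While $y\ge A/2$, the drift is at least $0.2\beta y^{p-1}+0.1A\sigma^2$. By Ville's inequality, outside the stated probability every partial sum satisfies $\sum\sigma\xi>-A/4-0.1A\sum\sigma^2$. Then $y\ge x:=3A/4+0.2\sum\beta y^{p-1}$. Until the clock rings, $x^{-k}$ decreases by at least $c\beta$ per step. □

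**Lemma C.3 (Escape).** *Suppose that $\mathbb E|y_0|\le C$, that $b_n\le b$ on $[s,t)$, that $b\ge1$, and that $B(b)\le\frac{a'}2\log N$. Then*

$$\mathbb P(\zeta>t)\le Cb^2e^{B(b)}/\vartheta(s,t)+e^{-b^2/2}+o(1).$$

*Proof.* Put $\Phi=\Phi_b$ and $B=B(b)$. Define $\varphi(0)=0$ and $\varphi'(y)=2\int_{y_-}^ye^{\Phi(y)-\Phi(x)}dx$, where $y_-=0$ for even $p$ and $y_-=-\infty$ for odd $p$. Then

$$\varphi''-\Phi'\varphi'=2,\qquad\varphi'(y)y^{p-1}\ge0,\qquad|\varphi'|\le Ce^B(1+|y|).$$

The equation bounds $\varphi''$ and $\varphi'''$ by $Ce^B(1+|y|)^{2p}$.

Stop when $[y]\ge4b$ or $y\le-\ell$. Before the stop, Taylor's formula gives

$$\mathbb E[\varphi(y^+)-\varphi(y)\mid y]\ge\sigma^2\big(1-\tilde O(e^BN^{-a'})\big)\ge\sigma^2/2.$$

For even $p$, $\varphi\ge0$. For odd $p$, $\varphi(y)\ge-C|y|$ on $y<0$, and $y$ dominates the chain with $\beta=0$. That chain has a bounded first moment and whp stays above $-\ell$. So the expected increase of $\varphi$ up to the stop is at most $Cb^2e^B$.

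Apply Markov's inequality to the first half of $\vartheta(s,t)$. Apply Lemma C.2 with $A=4b$ to the second half. □

**Constant critical steps.** If $h=dh_c$ with $d$ fixed, then (3) is, up to negligible terms, the Euler scheme for

$$dy=-\tfrac12\Phi_b'(y)\,d\vartheta+d\mathsf B_\vartheta,\qquad b^k=w_jd/(2\lambda_i),\tag{14}$$

where $\mathsf B$ is a Brownian motion. It converges to this diffusion until exit from any bounded interval, and the diffusion has full support. Together with Lemma C.2, this shows that for $d=1$ and $|y_0|\le1$,

$$c\le\mathbb P(\zeta\le h_c^{-2})\le1-c.\tag{15}$$

## D The Feedback Threshold

### D.1 Control below the threshold

*Proof of Theorem 3.1(i).* Consider one trial, and note that $Z\ll L$. By Lemma B.3(i), its constant-step phase starts from nearly independent Gaussian entries. By Proposition B.2, the free pair $(i,j)$ whose clock rings first rises toward $L$ while all other free pairs stay below $R/2$. By (15), this is the desired pair with conditional probability at least $c$. By Lemma C.3, the trial has length $O_{\mathbb P}(N^{p-2})$.

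Once the leader has $|u|\ge R$, (12) gives

$$|u^+|=|u|+(1+o(1))\,p\lambda_iw_jh_c^2|u|^{p-1}.\tag{16}$$

Below level $CZ$, it therefore changes by a factor $1+o(1)$ within a window.

The statistic $\bar U_j$ is the window average of $\sum_i\lambda_iz_{ij}^p$ plus noise of size $\tilde O(N^{1/2}Z^{k/2})$. This noise is $o(Z^p)$ because $\gamma>1/(p+2)$. Nonleaders and crosses contribute $\tilde O(1)$. Hence no other unassigned column triggers the rule, and

$$|z_{t_1}|\sim Z\lambda_i^{-1/p},\qquad|z_{t_2}|\sim2Z\lambda_i^{-1/p}.$$

Summing the increments of $|u|^{-k}$ in (16) shows that $t_2-t_1$ is asymptotic to the value in step 3. The strengths are distinct, so the label is correct whp.

An accepted pair is learned, by Lemma B.3(ii). A rejected pair is erased by the next reset, by Lemma B.3(i). The number of trials is tight, so their total length is $o(Q)$ in probability. Holding $h=\bar h$ afterwards locks no further pair. □

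### D.2 An overlap cannot be held in place

**Lemma D.1.** *Fix a preset schedule and $Z\le N^{1/5}$. Let $\tau$ be the first time that $\max|z_{ij}|\ge Z$, capped at $Q$. Whp, uniformly over the schedule, every pair satisfies*

$$\sum_{t<\tau}\beta_t|z_t|^k\,\mathbf 1\{|z_t|\ge3R\}\le N^{o(1)}.$$

*Proof.* By Lemma A.1 and Proposition B.2, $z$ is whp a path up to time $\tau$. It suffices to treat positive values. An *excursion* starts when $u\ge2R$ and ends when $u<R$ or at $\tau$.

**Step 1. There are few excursions.** For $R/2\le u\le2R$,

$$u^+/u\le1-\sigma^2/2+C\sigma\kappa R^k\le1+C\kappa^2R^{2k}.$$

An upcrossing therefore takes at least $c\kappa^{-2}R^{-2k}$ steps, and there are at most $CTR^{2k}$ excursions.

On an interval $[s,t)$ inside an excursion, (12) gives

$$\sum\log(1+\alpha)=\log(u_t/u_s)+(\tfrac12+o(1))\,\vartheta(s,t).\tag{17}$$

It remains to show that every excursion has $\vartheta\le C\log^3N$.

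**Step 2. A long excursion contains a near-minimum.** Partition time into deterministic *units*, each with $\vartheta\in[1,2]$. Put $\Lambda=\lceil\log^2N\rceil$. Let $u(n)$ be the value at the start of unit $n$. Since $u^+\ge\rho u$, all values in that unit lie in $[cu(n),Cu(n+1)]$.

Suppose that an excursion contains $\lceil6\Lambda\log N\rceil$ complete units. Consider the first that many, and let $n_0$ be the middle one. Choose $n^*$ among them to minimize $\log u(n)+|n-n_0|/\Lambda$. Then $|n^*-n_0|\le\Lambda\log N$, and $u(n)\ge u(n^*)/e$ whenever $|n-n^*|\le\Lambda$.

So the following event $\mathcal H$ occurs for unit $n^*-1$, with $x$ the value of $z$ at its start.

- On this unit and the next $\Lambda$ units, $z$ is a path with shift $0$, and $\|\sigma\xi\|_*\le C\log^2N$.
- Throughout these units, $\max\{R/2,x/C\}\le z\le Z$.
- On the first unit, $z\le Cx$.

We show that $\mathcal H$ has conditional probability at most $N^{-c}$ at the start of any unit. The candidate units begin at $N^{o(1)}$ stopping times, so a union bound then finishes the proof.

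**Step 3. Two shifted runs cannot both satisfy $\mathcal H$.** Put $c_1=\frac12\min\{c_0,1/5\}$. For $\mu\in N^{-c_1}\mathbb Z\cap[0,1]$, run SGD from the given state, adding $\mu\sigma_tv_i$ to column $j$ of $\Xi$ during the first unit. Let $\mathcal H^\mu$ be the corresponding event. The total translation has norm at most $\sqrt2$, so Cauchy–Schwarz gives $\mathbb P(\mathcal H)^2\le C\,\mathbb P(\mathcal H^\mu)$. It thus suffices to show that the events $\mathcal H^\mu$ are disjoint.

Suppose that two runs $z,\tilde z$ with $\mu<\tilde\mu$ both satisfy it. Put $g=(\tilde z-\bar{\tilde f})-(z-\bar f)$, with the discounted sums of (F2). We have $(1+\delta)z^{p-1}=(z+O(N^{-2/5}))^{p-1}$. The mean value theorem gives

$$g^+=\rho g+A_t(g+\epsilon_t)+(\tilde\mu-\mu)\sigma^2\,\mathbf 1_{\text{first unit}},\qquad|\epsilon_t|\le CN^{-2c_1}.$$

Here $A_t=(p-1)\beta\hat z^k$, where $\hat z$ lies between $z$ and $\tilde z$ up to $o(1)$.

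On the first unit, (17) applied to both runs gives $\sum A_t\le C$. Thus $g\ge cN^{-c_1}$ at its end.

Afterwards, as long as $g\gg N^{-2c_1}$, we have $g^+\ge\rho g(1+1.7\alpha)$, because $p-1\ge2$. So $g/u$ is multiplied by at least $1+\alpha/2$ at each step. Since $u$ stays above $cx$, this keeps $g\ge cN^{-c_1}$, and the induction continues.

By (17), $\sum\alpha\ge\Lambda/3-\log N$ over these units. Then $g/u$ exceeds every power of $N$, which contradicts $\tilde z\le Z$. □

*Role of Lemma D.1.* With a floor on the step size, it bounds the time spent at each overlap level. This limits the evidence that the loss can collect.

### D.3 Failure above the threshold

*Proof of Theorem 3.1(ii).* Since $a>a_*$, we can choose $\gamma\in(\frac12-\frac ak,\frac1{p+2})$. Put $Z=N^\gamma$, and define $\tau$ as in Lemma D.1.

Given the past, the $U_{j,t+1}$ are independent $\mathcal N(\sum_i\lambda_im_{ij,t}^p,1/N)$ variables. Their noises $\langle x_j,\Xi_j\rangle/\sqrt N$ are removed by $\Pi_X$, so they are also conditionally independent of $X_{t+1}$.

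Define a *blind* run by feeding the controller independent $\mathcal N(0,1/N)$ variables instead. The blind run is a mixture of preset runs. The floor gives $\beta_t\ge h_c^2N^{-o(1)}$. By Lemma D.1, the blind run therefore satisfies whp

$$N\sum_{t<\tau}\sum_j\Big(\sum_i\lambda_im_{ij,t}^p\Big)^2\le N^{1-p+o(1)}\big(Q+h_c^{-2}Z^{p+2}\big)\le N^{-c}.$$

Stop both runs at $\tau$, or just before this sum would exceed $N^{-c}$. The relative entropy between the stopped laws is at most $N^{-c}/2$. By Pinsker's inequality, the true and blind runs up to $\tau$ are within $o(1)$ in total variation.

In a preset run, whp the pair that reaches $Z$ first is the one whose clock rings first, and all other pairs are then below $R/2$. The row minima $\min_j\zeta_{1j}$ and $\min_j\zeta_{ij}$ are independent, and the former is stochastically smaller by Lemma C.1. So the first pair lies in row $i$ with probability at most $1/2+o(1)$. These conclusions pass to the blind run, and hence to the true run.

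Finally, $\bar h=o(h_cZ^k)$. By Lemma B.3(ii), no later choice of steps lets another pair reach $1/2$ first. □

## E Schedules Without Feedback

### E.1 Pulses select a column

Put $v(x)=(x^{p-1}-x)/2$. For $E>0$ and $x\ge0$, define

$$\phi_E(x)=\min\big\{x,\ \sqrt{v(x)^2+2E}-v(x)\big\},\qquad\mathcal A(E)=\int_0^\infty\phi_E(x)\,dx.$$

The two branches meet at $x_E=(2E)^{1/p}$. The derivative $\mathcal A'(E)=\int_{x_E}^\infty(v^2+2E)^{-1/2}dx$ decreases strictly from $\infty$ to $0$. For $\Theta>0$, solve $\mathcal A'(E)=\Theta$ and set $J(\Theta)=\mathcal A(E)-E\Theta$. Then $J'(\Theta)=-E$.

**Lemma E.1 (Pulse exponent).** *Run a clock from an asymptotically standard Gaussian start at a constant step, with $b_t\to b$ and total $\vartheta\to\Theta$. As $N\to\infty$, the lower and upper limits of its ring probability are both $\exp(-b^2(J(\Theta)+o(1)))$, where $o(1)$ refers to $b\to\infty$.*

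*Proof.* In (14), the process $x=y/b$ satisfies the large deviation principle of Freidlin & Wentzell (2012) at speed $b^2$. Including the Gaussian start, a path with $\dot x=v(x)+\phi$ has cost $\frac12x_0^2+\frac12\int\phi^2$.

Let $P(x)=\int_0^{[x]_+}\phi_E$. Then $P(x_0)\le x_0^2/2$, and

$$\tfrac d{d\vartheta}P(x)\le P'v+\tfrac12P'^2+\tfrac12\phi^2\le E+\tfrac12\phi^2.$$

Reaching $[x]=A$ by time $\Theta$ therefore costs at least $P(A)-E\Theta$. This tends to $J(\Theta)$ as $A\to\infty$.

Equality holds throughout for the path that starts at $x_E$ and uses $\phi=\phi_E(x)$. That path reaches infinity at time $\Theta$. For the lower bound on the probability, use it with horizon $\Theta-CA^{-k}$. Apply Lemma C.2 once it passes $A$, and let $A\to\infty$. □

**Lemma E.2 (A unique best duration).** *The function $\Psi(\Theta)=\Theta^{1/k}J(\Theta)$ has a unique minimizer $\Theta_*\in(0,\infty)$.*

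*Proof.* The derivative $\Psi'$ has the sign of $\mathcal A-(p-1)E\mathcal A'$. It suffices to show that $E\mathcal A'/\mathcal A$ increases strictly in $E$ and crosses $1/(p-1)$.

Substituting $\phi=sx$ in the area under $\phi_E$ gives $\mathcal A(E)=\frac12\int_0^1\chi(s,E)\,ds$, where $\chi$ solves

$$s\chi\big(\chi^{k/2}-(1-s)\big)=2E.$$

For $0<s<1$, $\log E$ is an increasing, strictly concave function of $\log\chi$. Hence $\log\chi$ is strictly convex in $\log E$. By Hölder's inequality, so is $\log\mathcal A$.

The slope of $\log\mathcal A$ tends to $0$ as $E\to0$, since $\mathcal A(0+)=k/(2p)>0$. It eventually exceeds $1/(p-1)$, since $\mathcal A\ge x_E^2/2=cE^{2/p}$ and $2/p>1/(p-1)$. □

*Proof of Theorem 3.2(i).* Suppose that $H$ learns $(i,j)$ while a stronger spike $i'<i$ is unlearned. By Theorem 3.3, this requires $\zeta_{ij}<\zeta_{i'j}$. By independence and Lemma C.1, its probability is at most $1/2+o(1)$.

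For the converse, use Algorithm 2. At the end of a pulse, (13) and Lemma B.1 show that whp each clock has either rung or is below $R/2$. By Lemma B.3(i), the next reset refreshes every clock that has not rung.

By Lemma E.1, a pulse for column $j$ rings clock $(i',j')$ with conditional probability $\exp(-d^{2/k}(I_{i'j'}+o(1)))$, where

$$I_{i'j'}=\Big(\frac{w_j}{2\lambda_{i'}}\Big)^{2/k}\Theta_*^{-1/k}\,\Psi\Big(\Theta_*\frac{w_{j'}^2}{w_j^2}\Big).$$

In block $i$ we have $j=j_i$. By Lemma E.2, $(i,j_i)$ is the unique minimizer of $I$ among pairs with $i'\ge i$. Choose $\bar I_i$ strictly between the smallest and second smallest of these values, and put $n_i=\lceil\exp(d^{2/k}\bar I_i)\rceil$.

Let $N\to\infty$ and then $d\to\infty$. With probability tending to one, $(i,j_i)$ rings in block $i$, and no other clock in rows $i'\ge i$ does. The final phase rings nothing. For each fixed $d$, the pulses use $O(N^{p-2})=o(Q)$ steps. Theorem 3.3 completes the proof. □

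### E.2 Nonincreasing schedules

**Lemma E.3 (Confinement).** *Fix $\epsilon\in(0,1/2)$ and a large $K$. Suppose that $B_s\ge(1+\epsilon)\log(K+\vartheta(s,t))$ for all $s<t$. Except with probability $C_\epsilon K^{-\epsilon/2}+o(1)$, the clock has not rung by time $t$, and $|y_t|\le C\sqrt{\log K}$.*

*Proof.* Define the nonincreasing sequence $\hat b_s$ by $B(\hat b_s)=(1+\epsilon)\log(K+\vartheta(s,t))$. For a small $\eta>0$, put $\mathcal V_s=\exp((1-\eta)\Phi_{\hat b_s}(|y_s|))$. Stop when $|y_s|\ge(1-\eta)\hat b_s$.

Write $\Phi(y)=\Phi_{\hat b_s}(|y|)$. This potential is nonincreasing in $s$ and has $\Phi''\le1$. Before the stop, $|\Phi'|\ge\eta|y|$, and the drift toward zero is at least $\sigma^2|\Phi'|/2$. A Gaussian integration gives

$$\mathbb E[\mathcal V^+\mid y]\le\mathcal V\Big(1+\tfrac{1-\eta}2\sigma^2(1-\eta^3y^2)+o(\sigma^2)\Big)\le(1-\sigma^2)\mathcal V+C_\eta\sigma^2.$$

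Thus $\mathbb E[\mathcal V_s;\text{ not stopped}]\le C_\eta$ for all $s$.

Whp the overshoot at the stop is $o(1)$, so that $\mathcal V\ge\exp((1-C\eta)B(\hat b_s))$ there. By optional stopping, the probability of stopping while $\vartheta(s,t)\in[n,n+1)$ is at most $C_\eta(K+n)^{-(1+\epsilon)(1-C\eta)}$. Take $\eta$ small and sum over $n$. □

**Lemma E.4.** *Let the schedule be nonincreasing, and let $t=t_N\le Q$. Let $e,e'$ be pairs such that $w_j/\lambda_i$ is strictly smaller for $e$.*

*(i) If $\mathbb P(\zeta_e\le t)\to0$, then $\mathbb P(\zeta_{e'}\le t)\to0$.*

*(ii) If $h_{t-1}/h_c\to\infty$, then $\mathbb P(\zeta_{e'}\le\min\{\zeta_e,t\})\to0$.*

*Proof.* Primes refer to $e'$. For some $\epsilon\in(0,1/2)$ we have $B'_s\ge(1+4\epsilon)B_s$ and $\vartheta'\le C\vartheta$. Monotonicity gives $\vartheta(s,t)\le Q\sigma_s^2\le CTB_s^k$. So $\vartheta(s,t)\le e^{B_s}$ whenever $B_s$ is too large for Lemma C.3.

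**(i)** By Lemma C.3, there is a constant $B_0$ such that, for large $N$,

$$\vartheta(s,t)\le e^{(1+\epsilon)\max\{B_s,B_0\}}\qquad\text{for all }s<t.$$

Otherwise $e$ would ring with probability at least $1/2$.

Fix a large $K$, and let $t_1$ be the first time with $\vartheta(t_1,t)\le K$. For $s<t_1$,

$$B'_s\ge(1+2\epsilon)\log\vartheta(s,t)\ge(1+\epsilon)\log(K+\vartheta'(s,t_1)).$$

Lemma E.3 therefore confines $e'$ up to $t_1$, outside probability $CK^{-\epsilon/2}+o(1)$.

Now fix $A$. On $[t_1,t)$, the times with $b_s>A/4$ contribute at most $CKA^{-k}$ to $\sum\beta_s$. The remaining times form a terminal interval. They contribute at most $CA^{-k}$, since otherwise Lemmas C.1 and C.2 would bound $\mathbb P(\zeta_e\le t)$ away from zero.

As $A$ is arbitrary, $\sum_{[t_1,t)}\beta'_s\to0$. Also $\vartheta'(t_1,t)\le CK$. So the confined clock stays bounded in probability on this last interval. Let $K\to\infty$.

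**(ii)** Let $t^*\le t$ be the first time such that $\vartheta(s,t^*)\ge e^{(1+\epsilon)B_s}$ for some $s<t^*$. If this time exists, Lemma C.3 gives $\zeta_e\le t^*$ whp. Otherwise put $t^*=t$.

In both cases $\vartheta(s,t^*)\le e^{(1+\epsilon)B_s}+1$ for all $s<t^*$, and $\min_{s<t^*}B_s\to\infty$. Lemma E.3 therefore applies to $e'$ for every fixed $K$. Hence $\zeta_{e'}>t^*$ whp. □

*Proof of Theorem 3.2(ii).* Let $\pi$ be an assignment other than the reversal, and let $i$ be the least index with $\pi(i)\ne r+1-i$. Put $e=(i,r+1-i)$. The two pairs of $\pi$ in the row and column of $e$ both have a strictly larger ratio $w/\lambda$. Let $\zeta^*$ be the smaller of their ring times. The greedy list can produce $\pi$ only if $\zeta^*\le Q$ and $\zeta^*<\zeta_e$.

Suppose that this has probability tending to one along a subsequence. Let $t\le Q$ be the smallest median of $\zeta^*$. By independence,

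$$\tfrac12\,\mathbb P(\zeta_e\le t)\le\mathbb P(\zeta_e\le\zeta^*)\to0.$$

Lemma E.4(i) then gives $\mathbb P(\zeta^*\le t)\to0$, a contradiction. Together with part (i) of the theorem, this excludes every complete history except the stated one.

Finally, assume (4). For every large fixed $d$, Lemma C.3 shows that whp all clocks ring before $h_t$ falls below $dh_c$. The same then holds for some $d_N\to\infty$. By Lemma E.4(ii), clocks with different ratios $w_j/\lambda_i$ whp ring in increasing order of that ratio. At stage $i$, the unique free pair with the smallest ratio is $(i,r+1-i)$. Theorem 3.3 completes the proof. □
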